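\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\Ell}{\operatorname{Ell}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rel}[1]{\langle#1\rangle}

\title{Attainable Accuracy of the Ellipsoid Method\\ in Floating-Point Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-precision versions of the ellipsoid method widen each ellipsoid to absorb rounding errors, and some add a corrective step that shortens long axes. This article determines the worst-case accuracy of the method when these safeguards are left out. The dimension $n$ is fixed, the oracle is exact, and the updates are rounded to nearest with unit roundoff $u$, without overflow or underflow. The plain factored recurrence then reaches a relative accuracy of order $u^{\vartheta_n}$ on every convex problem, where $\vartheta_n>1/2$ is explicit and tends to $1/2$. On some piecewise linear problems it never does better, however long it runs. For the unfactored recurrence the exponent is $\vartheta_n/2$, with bounds that match up to a power of $\ln(1/u)$. Widening by a fixed factor is unnecessary, and when used alone it lowers both exponents. A corrective step alone brings the factored recurrence to accuracy $O(u\ln(1/u))$, within a logarithm of what the number format permits.
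\end{abstract}

\section*{Nomenclature}
\begin{tabular}{@{}l@{\quad=\quad}l@{}}
$\mathbb F$, $\fl$ & Binary numbers with a $t$-bit significand, and rounding to them.\\
$u$ & Unit roundoff $2^{-t}$.\\
$\norm{\cdot}$, $\norm{\cdot}_F$ & Euclidean or spectral norm, and Frobenius norm.\\
$\Ball(x,r)$ & Closed ball with center $x$ and radius $r$.\\
$\Ell(B,c)$ & The ellipsoid $\{c+Bz:\norm z\le1\}$.\\
$X_f$, $f_o$ & Feasible set and cost.\\
$r$, $R$, $V$ & Inner radius, outer radius, and bound on the variation of the cost.\\
$\rho$, $\delta$ & Target radius $r\epsilon/V$, and relative accuracy $\rho/R$.\\
$\tau$, $a$, $b$ & Coefficients of the update.\\
$\gamma$, $\vartheta$ & Volume ratio and accuracy exponent of the update.\\
$\lambda$ & Widening factor.
\end{tabular}

\section{Introduction}

An embedded solver runs with a fixed word length, so its designer must know what accuracy that word length can deliver. For the ellipsoid method of Yudin and Nemirovski~\cite{YN} and Shor~\cite{Shor}, the known answers concern modified algorithms. Khachiyan~\cite{Kh} enlarges each rounded ellipsoid so that it covers the exact one. Gr\"otschel, Lov\'asz and Schrijver~\cite[Sec.~3.2]{GLS} do the same, with a number of bits proportional to the number of iterations. Cohen, Feron and Garoche~\cite{CFG} carry this approach over to floating-point code for model predictive control. They combine widening with a corrective step, which they attribute to Nemirovski, that bounds the condition number. Their analysis asks for $2\log_2(1/\delta)+O(\log n)$ bits to reach relative accuracy $\delta$. A step that bounds the axes also appears in~\cite{LV}. For Vaidya's method, $O(\log(n/\delta))$ bits per number are known to suffice~\cite{BZJ}, with no claim of an optimal constant.

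On the practical side, factored implementations have long been recommended for stability~\cite{BGT,GT}, and Halfin~\cite{Halfin} argued from geometry and experiments that the method is robust. These works do not identify the accuracy at which the unmodified method stops working. It is therefore unclear what each of the two safeguards of~\cite{CFG} contributes.

This article answers that question for an exact oracle and an unbounded exponent range. Put
\begin{equation}\label{eq:thetan}
\vartheta_n=1-(n-1)\,\frac{\ln\big(n^2/(n^2-1)\big)}{\ln\big((n+1)/(n-1)\big)} .
\end{equation}
Thus $\vartheta_2\approx0.738$, $\vartheta_3\approx0.660$, $\vartheta_{16}\approx0.531$, and $\vartheta_n\to1/2$. Orders of magnitude in $u$ refer to fixed $n$ and $u\to0$. The contributions are:
\begin{itemize}
\item a proof that, with neither safeguard, the factored recurrence reaches accuracy $O(u^{\vartheta_n})$ and the unfactored one reaches $O(u^{\vartheta_n/2})$, in essentially the classical number of iterations;
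\item lower bounds with the same exponents, for the actual rounding errors of the two programs of Section~\ref{sec:programs} and for runs of any length, which are sharp up to a constant in the factored case and up to a power of $\ln(1/u)$ in the other;
\item the exponent of every volume-reducing central-cut update with constant coefficients, which shows that widening loses digits and shorter steps gain them;
\item a corrected factored method, without widening, for which
\[
\log_2(1/\delta)+\log_2\ln(2/\delta)+4.5\log_2n+13
\]
bits suffice, whereas any method with floating-point output needs $\log_2(1/\delta)-2$.
\end{itemize}
In large dimension, then, the unfactored, factored and corrected methods deliver about a quarter, a half and nearly all of the working digits. We know of no earlier sharp result of this kind. The upper bounds rest on giving up the requirement that the computed ellipsoid cover the exact one. We follow instead a ball of approximate solutions, from which each rounding error removes a thin outer layer.

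Section~\ref{sec:prelim} describes the programs. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:coef} compares choices of coefficients, and Section~\ref{sec:corr} treats the corrective step. Section~\ref{sec:example} returns to the example of~\cite{CFG}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem and Oracle}

Let $n\ge2$. A convex function $f_o:\mathbb R^n\to\mathbb R$ is minimized over a closed convex set $X_f\subset\Ball(0,R)$. The set contains a ball of radius $r$, and $f_o$ varies by at most $V$ on it. For $0<\epsilon\le V$, an \emph{$\epsilon$-solution} is a feasible point whose cost is within $\epsilon$ of the minimum. We write
\[
\rho=r\epsilon/V,\qquad \delta=\rho/R\le1 .
\]
At an infeasible point $c$, the oracle returns $e\ne0$ with $e^T(x-c)\le0$ on $X_f$. At a feasible point it returns a positive multiple $e$ of a subgradient. The oracle, and the selection of the best feasible point visited, are exact.

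\begin{fact}[Target Ball]\label{fact:ball}
There is a ball $\Ball(\bar x,\rho)\subset X_f$ with the following property. If $c$ is not an $\epsilon$-solution, then $e\neq0$ and $e^T(x-c)\le0$ on this ball.
\end{fact}
\begin{proof}
This is the classical argument of~\cite{YN}. Shrink $X_f$ by the factor $\epsilon/V$ toward a minimizer. The result contains a ball of radius $\rho$ and consists of $\epsilon$-solutions. If $c$ is feasible, all these points have a lower cost than $c$.
\end{proof}

\subsection{Ellipsoid Updates}

The \emph{exact update} of $\Ell(B,c)$ with coefficients $(\tau,a,b)$ is
\begin{equation}\label{eq:update}
p=\frac{B^Te}{\norm{B^Te}},\qquad c^+=c-\tau Bp,\qquad B^+=aB+(b-a)(Bp)p^T .
\end{equation}
It multiplies the volume by $\gamma=a^{n-1}b$.

\begin{definition}[Admissible Coefficients]
The coefficients are \emph{covering} if
\[
0<\tau\le1,\qquad 0<b<a,\qquad \tau+b\ge1,\qquad \tau^2/b^2+1/a^2\le1 .
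\]
They are \emph{admissible} if also $\gamma<1$. Their \emph{exponent} is then
\begin{equation}\label{eq:theta}
\vartheta=\frac{\ln(a/\gamma)}{\ln(a/b)}=1-\frac{(n-1)\ln a}{\ln(a/b)} .
\end{equation}
\end{definition}

Covering coefficients have $a>1$ and $\tau<b$, hence $b>1/2$. Admissible ones therefore satisfy $1/2<b<\gamma<1<a<2$ and $0<\vartheta<1$.

Consider a point $c+Bz$ with $\norm z\le1$, and put $\theta=-p^Tz$. The point lies in $\Ell(B^+,c^+)$ whenever
\begin{equation}\label{eq:cover}
(\theta-\tau)^2/b^2+(1-\theta^2)/a^2\le1 .
\end{equation}
The left side is convex in $\theta$, and covering coefficients satisfy the inequality at $0$ and $1$. So the exact update keeps every point of $\Ell(B,c)$ with $e^T(x-c)\le0$.

The \emph{classical} coefficients are $\tau=1/(n+1)$, $a=n/\sqrt{n^2-1}$ and $b=n/(n+1)$. Their volume ratio $\gamma_n$ satisfies
\begin{equation}\label{eq:gamma}
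\frac1{2n}<\ln\frac1{\gamma_n}=\sum_{j\ge1}\frac{1}{2j(2j-1)n^{2j-1}}\le\frac1{2n}+\frac1{9n^3}<\frac1{n+1}.
\end{equation}
Their exponent is $\vartheta_n$. The two logarithms in Eq.~\eqref{eq:thetan} are respectively below $1/(n^2-1)$ and above $2/n$, so $\vartheta_n>1/2$.

\subsection{The Two Programs}\label{sec:programs}

Every operation, including the square root, is rounded to the nearest element of $\mathbb F$, with ties to even. The exponent range is unbounded. Each product is rounded before it is added, and sums may be taken in any order. The vector $e$ and the constants in square brackets are rounded to $\mathbb F$ before use. Both programs start at $c_0=0$.

The \emph{factored program} is the recurrence analyzed in~\cite{CFG}, without the safeguards. It starts from $B_0=RI$, with $R\in\mathbb F$, and computes
\begin{equation}\label{eq:F}
\begin{gathered}
y=B^Te,\qquad p=y/\sqrt{y^Ty},\qquad s=Bp,\\
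c^+=c-[\tau]s,\qquad B^+_{ij}=[a]B_{ij}+[b-a](s_ip_j).
\end{gathered}
\end{equation}
The \emph{unfactored program} stores $P=BB^T$, as most textbooks do. It starts from $P_0=R^2I$, with $R^2\in\mathbb F$, and computes
\begin{equation}\label{eq:U}
\begin{gathered}
y=Pe,\qquad \omega=e^Ty,\qquad s=y/\sqrt\omega,\\
c^+=c-[\tau]s,\qquad P^+_{ij}=[a^2]P_{ij}+[b^2-a^2](s_is_j).
\end{gathered}
\end{equation}
The computed $P$ stays symmetric. When it is positive definite we write $B=P^{1/2}$. The first program \emph{breaks down} and stops if $y=0$, and the second if $\omega\le0$.

\begin{definition}[Attainable Accuracy]
The attainable accuracy $\delta^*(u)$ of a program is the infimum of the numbers $\delta_0$ such that, for every problem with $\delta\ge\delta_0$ and every oracle, some center is an $\epsilon$-solution.
\end{definition}

Besides the bound $|\fl(x)-x|\le u|x|$ and the symmetry $\fl(-x)=-\fl(x)$, one property of $\mathbb F$ is needed.

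\begin{fact}[Grid]\label{fact:grid}
Let $h$ be a power of two. Every $x\in\mathbb F$ with $|x|\ge h/u$ lies in $h\mathbb Z$, and $\fl$ maps $h\mathbb Z$ into itself.
\end{fact}
\begin{proof}
The last significand bit of such an $x$ has weight greater than $h$. A multiple of $h$ of magnitude at most $h/u$ is in $\mathbb F$. A larger one is rounded to a number of magnitude at least $h/u$.
\end{proof}

\section{Convergence Without Safeguards}\label{sec:upper}

\subsection{Errors in One Iteration}

The computed vector $p$ can be far from the exact one when $B$ is ill-conditioned. We avoid estimating this difference by a mixed backward and forward analysis, in the sense of~\cite{Higham}.

\begin{definition}[Accurate Step]
A step from $(B,c)$ to $(B^+,c^+)$ is \emph{$\eta$-accurate} if there are $\tilde B,\tilde B^+,\tilde c^+$ such that $\Ell(\tilde B^+,\tilde c^+)$ is the exact update of $\Ell(\tilde B,c)$ for the unrounded $e$, and
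\[
\norm{\tilde B-B}_F+\norm{B^+-\tilde B^+}_F+\norm{c^+-\tilde c^+}\le\eta .
\]
\end{definition}

\begin{lemma}[Factored Step]\label{lem:F}
Let $0<\tau\le1$, $0<b<a\le2$ and $nu\le10^{-3}$. Put $\eta=31nu\norm B_F+u\norm c$. If $\eta<\sigma_{\min}(B)$, then the step~\eqref{eq:F} does not break down and is $\eta$-accurate.
\end{lemma}
\begin{proof}
Let $\rel m$ stand for any factor between $(1-u)^m$ and $(1-u)^{-m}$, so that $|\rel m-1|\le mu/(1-mu)$. The computed $y$ equals $\tilde B^Te$ for a matrix with $\tilde B_{ij}=B_{ij}\rel{n+1}$. This matrix is within $\eta$ of $B$. It is therefore nonsingular, and $y\ne0$.

Put $\tilde p=y/\norm y$. Counting roundings gives $p_j=\tilde p_j\rel{n+2}$ and $s_i=\sum_l\tilde B_{il}\tilde p_l\rel{3n+3}$. It follows that
\begin{align*}
c_i^+&=c_i(1+\varepsilon_i)-\tau\sum_l\tilde B_{il}\tilde p_l\rel{3n+6},\qquad|\varepsilon_i|\le u,\\
B^+_{ij}&=a\tilde B_{ij}\rel{n+4}+(b-a)\sum_l\tilde B_{il}\tilde p_l\tilde p_j\rel{4n+9}.
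\end{align*}
Removing the error factors gives the exact update of $(\tilde B,c)$. The vector with entries $\sum_l|\tilde B_{il}\tilde p_l|$ has norm at most $\norm{\tilde B}_F$. Hence the three errors add up to at most
\[
1.011\,\big((n+1)+(3n+6)+2(n+4)+2(4n+9)\big)\,u\norm B_F+u\norm c .
\]
The sum in parentheses is $14n+33\le30.5n$.
\end{proof}

\begin{lemma}[Unfactored Step]\label{lem:U}
Let the coefficients be admissible and $P$ be positive definite. There is $C_1$, depending only on $n$, such that the following holds. If
\[
\eta:=C_1u\big(\norm B^2/\sigma_{\min}(B)+\norm c\big)\le\sigma_{\min}(B)/2,
\]
then the step~\eqref{eq:U} does not break down, $P^+$ is positive definite, and the step is $\eta$-accurate.
\end{lemma}
\begin{proof}
Implied constants depend only on $n$. The estimates are homogeneous in $e$, so we write them for $\norm e=1$. The computed values satisfy $y=Pe+O(u\norm P)$ and $\omega=e^Ty+O(u\norm y)$. Define
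\[
\tilde y=y+(\omega-e^Ty)e,\qquad v=\tilde y-Pe,\qquad \tilde P=P+ve^T+ev^T-(e^Tv)ee^T .
\]
Then $\tilde P$ is symmetric, $\tilde Pe=\tilde y$, $e^T\tilde Pe=\omega$ and $\tilde P=P+O(u\norm P)$.

Write $\sigma=\sigma_{\min}(B)$. The hypothesis gives $u\norm P\le\sigma^2/(2C_1)$. For large $C_1$ we get $\tilde P\succeq\sigma^2I/2$, so $\omega>0$. The exact step vector $\tilde s=\tilde y/\sqrt\omega$ has $\norm{\tilde s}^2\le\norm{\tilde P}$. Since $\tilde y=y+O(u\norm y)$, the computed one is $s=\tilde s+O(u\norm{\tilde s})$. Consequently
\[
P^+=\tilde P^++O(u\norm P),\qquad c^+=c-\tau\tilde s+O(u\norm c+u\norm B),
\]
where $\tilde P^+=a^2\tilde P+(b^2-a^2)\tilde s\tilde s^T$ is the exact update. As $\tilde P^+\succeq b^2\tilde P\succeq\sigma^2I/8$, the matrix $P^+$ is positive definite for large $C_1$.

It remains to take square roots. For positive definite $X$ and $Y$, we have
\[
\norm{X-Y}\le\norm{X^2-Y^2}/\sigma_{\min}(Y).
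\]
To see this, evaluate the quadratic form of $X^2-Y^2=X(X-Y)+(X-Y)Y$ at a dominant unit eigenvector of $X-Y$. With $\tilde B=\tilde P^{1/2}$ and $\tilde B^+=(\tilde P^+)^{1/2}$, both matrix errors are thus $O(u\norm P/\sigma)$.
\end{proof}

The next lemma takes the place of widening.

\begin{lemma}[Erosion]\label{lem:erosion}
Let the coefficients be covering. Suppose that $\Ball(\bar x,\rho')\subset\Ell(B,c)$ and that $e^T(x-c)\le0$ on this ball. After an $\eta$-accurate step with $\eta<\rho'$,
\[
\Ball(\bar x,\rho'-\eta)\subset\Ell(B^+,c^+),\qquad
(\rho'-\eta)^n|\det B^+|\le\gamma\,\rho'^{\,n}|\det B| .
\]
Moreover $\norm{B^+}\le a(\norm B+\eta)$, and the same holds for the Frobenius norm.
\end{lemma}
\begin{proof}
In terms of support functions, the assumed inclusion says that
\[
v^T(c-\bar x)+\norm{B^Tv}\ge\rho'\quad\text{for all unit vectors }v .
\]
In particular $\sigma_{\min}(B)\ge\rho'$. Perturb $B$ and $c$ by amounts whose norms add up to $\eta'<\rho'$. The left side falls by at most $\eta'$, so the inclusion survives with radius $\rho'-\eta'$. Each singular value grows by a factor of at most $1+\eta'/\rho'\le\rho'/(\rho'-\eta')$. Hence the product of $|\det B|$ and the $n$th power of the radius does not increase.

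An accurate step consists of one such perturbation, an exact update, and a second perturbation. The exact update keeps the current ball, multiplies $|\det B|$ by $\gamma$, and multiplies either norm by at most $a$.
\end{proof}

\subsection{Accuracy Reached}

The errors are governed by the longest axis. This axis grows by at most the factor $a$ per iteration. It is also limited by the volume, because no other axis can be shorter than the radius of the ball. The exponent $\vartheta$ comes from the iteration at which these two bounds meet.

\begin{theorem}[Sufficient Precision]\label{th:upper}
Let the coefficients be admissible, and put $S=a/(a-1)+1/(1-\gamma)$. Suppose that
\begin{align}
\delta&\ge2\,(90\,n^{3/2}Su)^{\vartheta}&&\text{for the factored program,}\label{eq:condF}\\
\delta&\ge2\,(C_2Su)^{\vartheta/2}&&\text{for the unfactored program,}\label{eq:condU}
\end{align}
where $C_2$ is a suitable constant depending only on $n$. Then the program reaches an $\epsilon$-solution $c_k$, without breaking down, for some
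\[
k<N:=\frac{n\ln(2/\delta)}{\ln(1/\gamma)} .
\]
For the classical coefficients, $S\le2n^2+2n+1$ and $N\le2n^2\ln(2/\delta)$.
\end{theorem}
\begin{proof}
Put $M=2/\delta$, $G=M^{1/\vartheta-1}$ and $\varphi_j=\min(a^j,\gamma^jM^{n-1})$. The two expressions in the minimum agree at the real index $(n-1)\ln M/\ln(a/\gamma)$, where both equal $G$. Summing a geometric series on each side of this index gives
\begin{equation}\label{eq:sum}
\varphi_j\le G,\qquad\sum_{j\ge0}\varphi_j\le SG .
\end{equation}
Also $\varphi_j\ge1$ for $0\le j\le N/2$. So there are at most $2SG$ integers $j$ with $0\le j<N$.

Let $\eta_j$ be the quantity of Lemma~\ref{lem:F} or~\ref{lem:U} at iteration $j$, and let $\rho_k=\rho-\sum_{j<k}\eta_j$. Take $\bar x$ from Fact~\ref{fact:ball}. We show by induction that, up to and including the first $\epsilon$-solution,
\begin{equation}\label{eq:inv}
\begin{gathered}
\rho_k\ge\tfrac34\rho,\qquad\Ball(\bar x,\rho_k)\subset\Ell(B_k,c_k),\\
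\rho_k^n|\det B_k|\le\gamma^k\rho^nR^n,\qquad\norm{B_k}\le a^k(R+\rho-\rho_k).
\end{gathered}
\end{equation}
This holds for $k=0$. Assume it for all $j\le k$. Then $\sigma_{\min}(B_j)\ge3\rho/4$, and so
\[
(3\rho/4)^n\le(3\rho/4)^{n-1}\norm{B_j}\le|\det B_j|\le\gamma^j(4R/3)^n .
\]
Since $16R/(9\rho)<M$ and $\norm{B_j}\le\frac54Ra^j$, we obtain
\begin{equation}\label{eq:size}
j<N,\qquad\norm{B_j}\le\tfrac43R\varphi_j,\qquad\norm{c_j}\le R+\norm{B_j}.
\end{equation}
The last inequality holds because $\bar x\in\Ell(B_j,c_j)$.

For the factored program, $S>4$ and $M\ge2$, so Eq.~\eqref{eq:condF} implies $nu\le10^{-3}$. We have $\eta_j\le32n^{3/2}u\norm{B_j}+uR$. Therefore
\[
\sum_{j\le k}\eta_j\le\big(\tfrac{128}{3}n^{3/2}+2\big)uRSG\le45\,n^{3/2}uRSG\le\frac R{2M}=\frac\rho4 .
\]
For the unfactored program, $\eta_j=O\big(uR(M\varphi_j^2+\varphi_j+1)\big)$. By Eq.~\eqref{eq:sum} the sum is $O(uRSMG^2)$. This is again at most $R/(2M)$ when $C_2$ is large, because Eq.~\eqref{eq:condU} reads $C_2Su(MG)^2\le1$.

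In both cases $\rho_{k+1}\ge3\rho/4$ and $\eta_k\le\rho/4<\sigma_{\min}(B_k)/2$. If $c_k$ is not an $\epsilon$-solution, Lemmas~\ref{lem:F}--\ref{lem:erosion} now give Eq.~\eqref{eq:inv} for $k+1$. By Eq.~\eqref{eq:size}, the induction must end at an $\epsilon$-solution of index below $N$.

The classical values follow from Eq.~\eqref{eq:gamma} and $1-1/a\ge1/(2n^2)$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

Theorem~\ref{th:upper} allows every rounding error to be as harmful as possible. This section shows that the errors which actually occur lead to the same exponents. The example first lengthens one axis while shortening all the others. One short axis is stored as the difference of two large matrix entries, and eventually only a few bits of that difference remain. From then on the center moves in steps that are too coarse to approach the solution.

\subsection{An Exact Orbit}

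\begin{lemma}[Cyclic Cuts]\label{lem:orbit}
Let the coefficients be covering, let $\xi_1,\dots,\xi_n$ be orthonormal linear coordinates, and let $1\le m\le n$. Put
\[
q=a^{m-1}b,\qquad z_i=\tau a^{i-1}/(1+q)\quad(1\le i\le m).
\]
Start from the unit ball. At iteration $k=jm+i-1$, with $1\le i\le m$, apply the exact update with $e=(-1)^j\nabla\xi_i$. Then the axes stay aligned with the coordinates, and the $i$th semi-axis just before iteration $k$ is $q^ja^{i-1}$. Whenever coordinate $i$ has been cut $j$ times,
\[
\xi_i(c)+z_i=(-q)^jz_i .
\]
Moreover, $\sum_{i\le m}(\tau a^{i-1})^2<q^2$.
\end{lemma}
\begin{proof}
A cut along an axis multiplies that axis by $b$ and the others by $a$. It moves the center along that axis by $\tau$ times the semi-axis. The formula for the center then follows from
\[
(-q)^jz_i-(-1)^j\tau q^ja^{i-1}=(-q)^{j+1}z_i .
\]
Finally, $\tau^2\le b^2(a^2-1)/a^2$, so the sum is at most $b^2(a^{2m}-1)/a^2<q^2$.
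\end{proof}

\subsection{Searching with Coarse Steps}

Large steps could in principle cancel and carry out a fine bisection. The next lemma limits such cancellation by Liouville's classical argument: the norm of a nonzero algebraic integer is at least one in absolute value.

\begin{lemma}[Coarse Steps]\label{lem:coarse}
Fix $C_0\ge2$ and $0<\vartheta<1$. Let $x_0\in\mathbb F$ with $|x_0|\le1$, and let $H\ge u^\vartheta/C_0$. Let $\Delta_0,\Delta_1,\dots$ be a finite or infinite sequence in $\mathbb F$ with
\[
|\Delta_k|=H\,2^{\kappa_k}\sqrt{j_k}\,(1+\varepsilon_k),\qquad|\varepsilon_k|\le C_0u .
\]
Here the $j_k$ are integers in $[0,C_0]$, and the $\kappa_k$ are nondecreasing nonnegative integers that take each value at most $C_0$ times. For a target $T\in\mathbb R$, define
\[
x_{k+1}=\fl\big(x_k-\sign(x_k-T)\Delta_k\big).
\]
If $u$ is small enough, every interval of length $H/2$ contains a target with
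\[
|x_k-T|\ge H/\ln^C(1/u)\quad\text{for all }k .
\]
If all the $j_k$ are perfect squares, the bound can be taken to be $H/C$. The constant $C$ and the threshold on $u$ depend only on $C_0$ and $\vartheta$.
\end{lemma}
\begin{proof}
A finite sequence can be padded with zero steps, so assume it is infinite.

\emph{Near cancellations are rare.} Say that indices $k<k'$ are \emph{linked} if $\kappa_{k'}\le\log_2(1/u)$ and some choice of signs gives
\[
A=\sum_{k\le l<k'}\pm2^{\kappa_l-\kappa_k}\sqrt{j_l},\qquad0<|A|<2^{-\kappa_k}.
\]
If all the $j_l$ are squares, then $A$ is an integer and no pair is linked. In general, $A$ is an algebraic integer in the field generated by the square roots of the positive integers up to $C_0$. Let $D\ge2$ be the degree of this field. Every conjugate of $A$ has magnitude $O(2^{\kappa_{k'}-\kappa_k})$. The product of the $D$ conjugates is a nonzero integer, so
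\[
\kappa_k\le(D-1)(\kappa_{k'}-\kappa_k)+O(1).
\]
Thus $\kappa_{k'}\ge(1+1/D)\kappa_k$, except for $O(1)$ initial indices $k$. A chain of successively linked indices therefore has at most $v$ members, where $v=O(\ln\ln(1/u))$ in general and $v=1$ for squares. Put $\ell=4^{-v}H/2$.

\emph{Choice of the target.} We maintain a closed interval $I$ of targets that have all produced the same trajectory so far, starting from the given interval. If $x_k\notin I$, all of them produce the same $x_{k+1}$. If $x_k\in I$, call $k$ a \emph{visit}, and replace $I$ by the end quarter of $I$ that is farthest from $x_k$. The distance from $x_k$ to the new interval is at least the new length.

\emph{Early indices.} Call $k$ early if $uH2^{\kappa_k}\le\chi\ell$, where $\chi\le1$ is a small constant. Early indices satisfy $\kappa_k\le\log_2(1/u)$, hence $k=O(\ln(1/u))$ and $|x_k|=O(1+H2^{\kappa_k})$. For early $k<k'$, summing the rounding errors gives, with suitable signs in $A$,
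\[
\big|x_{k'}-x_k-H2^{\kappa_k}A\big|=O\big(uH2^{\kappa_{k'}}+uk'\big)=O\big(\chi\ell+u\ln(1/u)\big)\le\ell/2 .
\]
The last inequality holds for small $\chi$ and small $u$, because $\vartheta<1$.

Suppose there were $v+1$ early visits. Among the first $v+1$, consecutive visits $k<k'$ satisfy $\ell\le|x_{k'}-x_k|\le H/2$, so they are linked. This contradicts the choice of $v$. After the early indices, $I$ therefore has length at least $\ell$. Shorten it to length $\ell$.

\emph{Remaining indices.} Let $h$ be the power of two with $\ell<h\le2\ell$. Call $k$ late if $uH2^{\kappa_k}\ge4h$. Only $O(1)$ indices are neither early nor late.

For late $k$, either $\Delta_k=0$ and $x_{k+1}=x_k$, or $|\Delta_k|\ge2h/u$. In the second case Fact~\ref{fact:grid} gives $x_{k+1}\in h\mathbb Z$. Indeed, if $|x_k|\ge h/u$, both operands lie in $h\mathbb Z$, and otherwise $|x_{k+1}|\ge h/u$. The interval $I$ contains at most one point of $h\mathbb Z$, and no point is visited twice. So the late steps cause at most one more visit.

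The final interval has length $\Omega(\ell)$ and contains no $x_k$. Its midpoint is the required target.
\end{proof}

\subsection{A Problem on Which the Programs Stall}

\begin{theorem}[Necessary Precision]\label{th:lower}
Fix $n\ge2$, admissible coefficients, and one of the two programs. There are a rectangular box $X_f\subset\Ball(0,1)$ with nonempty interior and constants $V,C$ with the following property. For every sufficiently small $u$, there is a convex piecewise linear cost, with minimum $0$ and variation at most $V$ on $X_f$, such that every center computed from $R=1$ satisfies
\begin{align*}
f_o(c_k)&\ge u^{\vartheta}/C&&\text{for the factored program,}\\
f_o(c_k)&\ge u^{\vartheta/2}/\ln^C(1/u)&&\text{for the unfactored program.}
\end{align*}
The oracle returns a subgradient or the normal of a violated constraint, scaled so that its largest entry has magnitude one.
\end{theorem}
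\begin{proof}
Let $d=1$ for the factored program and $d=2$ for the unfactored one. Let $W$ be the stored matrix, $B$ or $P$. Implied constants depend on $n$ and the coefficients. We use the coordinates
\[
\xi_1=(x_1-x_n)/\sqrt2,\qquad\xi_i=x_i\quad(1<i<n),\qquad\xi_n=(x_1+x_n)/\sqrt2 .
\]
Let $g_1=(1,0,\dots,0,-1)^T$, and let $g_i$ be the $i$th basis vector for $1<i<n$. Take $m=n-1$ in Lemma~\ref{lem:orbit}, so that $q=\gamma/a<1$. Put $\nu=q^{1/m}$. Then $(a/\nu)^m=a/b$, which gives $\nu=(\nu/a)^\vartheta$.

\emph{Step 1: A symmetry that rounding preserves.} Suppose that
\[
W_{11}=W_{nn}=X,\qquad W_{1n}=W_{n1}=Y,\qquad\xi_n(c)=0,
\]
and that all other off-diagonal entries vanish. This holds initially. For $e=\pm g_1$, the computed vectors $y$ and $s$, and $p$ when it is used, are exact multiples of $g_1$, because $\fl$ is odd. For $e=\pm g_i$ they are multiples of $g_i$. In both cases the computed update has the same form again, and $\xi_i$ is the only coordinate of the center that a cut $\pm g_i$ changes.

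The eigenvalues of $W$ are $w_1=X-Y$, $w_n=X+Y$, and $w_l=W_{ll}$ for $1<l<n$. Put $L=|X|+|Y|=\max(|w_1|,|w_n|)$. For a cut $\pm g_i$, let $\pi_i=b^d$ and $\pi_l=a^d$ for $l\neq i$. Unless there is a breakdown, Eqs.~\eqref{eq:F} and~\eqref{eq:U} give
\begin{equation}\label{eq:w}
w_l^+=\pi_lw_l+O(uL)\quad(l=1,n),\qquad w_l^+=\pi_lw_l(1+O(u))\quad(1<l<n).
\end{equation}
If $w_i>0$, there is no breakdown and
\begin{equation}\label{eq:xi}
\xi_i(c^+)=\xi_i(c)\mp\tau w_i^{1/d}+O\big(u|\xi_i(c)|+uw_i^{1/d}+uL^{1/d}\big).
\end{equation}

\emph{Step 2: Following the exact orbit.} Let $\zeta\in(0,1]$ be a small constant. Until $\zeta$ is fixed in Step~3, implied constants do not depend on it. Let $K$ be the largest integer with $u(a/\nu)^{dK}\le\zeta$. Then
\[
K=O(\ln(1/u)),\qquad\nu^K=\Theta\big((u/\zeta)^{\vartheta/d}\big).
\]
Give the program the first $K$ cuts of Lemma~\ref{lem:orbit}, scaled to $\pm g_i$. The exact values of $w_1,\dots,w_m$ at iteration $k$ are $\Theta(\nu^{dk})$.

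For $k\le K$, Eq.~\eqref{eq:w} gives $L=O(a^{dk})$ and $w_n=a^{dk}(1+O(ku))$. For $1<l<n$, the relative error of $w_l$ is $O(ku)$. The products of consecutive multipliers $\pi_1$ are bounded, since a full cycle contributes $q^d<1$. The absolute error of $w_1$ is therefore $O(\sum_{l<k}ua^{dl})=O(ua^{dk})$. Its relative error is
\[
O\big(u(a/\nu)^{dk}\big)=O\big(\zeta(a/\nu)^{k-K}\big).
\]
For small $\zeta$, all the eigenvalues thus stay positive, and no breakdown occurs.

We also have $ua^k\le\zeta\nu^Ka^{k-K}$. By Eq.~\eqref{eq:xi}, iteration $k$ adds $O(\zeta\nu^Ka^{k-K})$ to the error of the center. Summing shows that $c_0,\dots,c_K$ lie within $O(\zeta\nu^K)$ of the exact centers.

\emph{Step 3: A problem that produces these cuts.} Let
\[
X_f=\big\{x:\ |\xi_i(x)|\le\tau a^{i-1}/\sqrt q\ \ (i\le m),\quad|\xi_n(x)|\le\sqrt{1-q}\big\}.
\]
By Lemma~\ref{lem:orbit}, this box lies in the unit ball. The exact centers have $-\tau a^{i-1}\le\xi_i\le0$ for $i\le m$, so $c_0,\dots,c_K$ are interior points for small $u$.

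For any $T$ with $|\sqrt2\,T+z_1|\le z_1\nu^K$, define
\begin{gather*}
F_i(x)=\nu^{i-1}|\xi_i(x)+z_i|/z_i,\qquad\mu=(1-\sqrt\nu)/(3z_1),\\
f_o(x)=\max\Big\{\max_{i\le m}F_i(x)-\nu^{K-1/2},\ \ \mu\,|\xi_1(x)-\sqrt2\,T|\Big\}.
\end{gather*}
This cost is nonnegative, and it is bounded on $X_f$ by a constant $V$. It vanishes at the point with $\xi_1=\sqrt2\,T$, $\xi_i=-z_i$ for $1<i<n$, and $\xi_n=0$. That point is feasible once $K\ge m$.

At the exact center of index $k=jm+i-1$, the values of $F_1,\dots,F_m$ are $\nu^k,\dots,\nu^{k+m-1}$ in some order, and $F_i$ is the largest. For $k\le K$, the values at the computed center differ from these by $O(\zeta\nu^k)$. For $k<K$ it follows that
\[
F_i(c_k)-\nu^{K-1/2}\ge\nu^k\big(1-\sqrt\nu-O(\zeta)\big),\qquad
\mu|\xi_1(c_k)-\sqrt2\,T|\le\nu^k\big(\tfrac23(1-\sqrt\nu)+O(\zeta)\big).
\]
Now fix $\zeta$ small enough. For $k<K$, the piece $F_i$ is the only active one at $c_k$, and $\xi_i(c_k)+z_i$ has sign $(-1)^j$. So the oracle returns exactly the cuts of Step~2, whichever $T$ is chosen, and $f_o(c_k)=\Omega(\nu^K)$.

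At iteration $K$ we have $F_l(c_K)<\nu^{K-1/2}$ for all $l$. On the line through $c_K$ in the direction $g_1$, the pieces with $l\ge2$ are therefore inactive. Only the constraints on $\xi_1$ can be violated there. The restriction of $f_o$ to this line has its unique minimum at $\xi_1=\sqrt2\,T$, that is, at $x_1=T$. By Step~1 the center stays on the line, and from now on the oracle returns $\sign(x_1-T)g_1$ as long as $x_1\ne T$.

\emph{Step 4: The remaining steps are coarse.} Changing the sign of $e$ changes the sign of $s$ and leaves $W^+$ unchanged. So the matrices $W_k$ for $k\ge K$, and the time of a possible breakdown, do not depend on $T$. The first entry of the center follows the recurrence of Lemma~\ref{lem:coarse}, where $\Delta=\fl(\fl(\tau)s_1)$ is computed for $e=g_1$.

The maximality of $K$ gives $|w_1|/w_n=O(u)$ at iteration $K$. While this ratio is at most one, Eq.~\eqref{eq:w} gives
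\[
w_n^+=a^dw_n(1+O(u)),\qquad|w_1^+|/w_n^+\le(b/a)^d|w_1|/w_n+O(u).
\]
Hence $|w_1|=O(uw_n)$ at all later iterations, and both $X$ and $Y$ equal $\frac12w_n(1+O(u))$. Let $h_k$ be the largest power of two not exceeding $uw_n/4$ at iteration $k$. This sequence is nondecreasing and takes each value $O(1)$ times.

For $d=1$, we have $|p_1|=(1+O(u))/\sqrt2$ and
\[
s_1=\fl\big(\fl(Xp_1)-\fl(Yp_1)\big).
\]
Both rounded products have magnitude at least $w_n/4$. By Fact~\ref{fact:grid}, $s_1\in h_k\mathbb Z$. Also $s_1=O(h_k)$. The steps thus have the form required by Lemma~\ref{lem:coarse}, with $H=\tau h_K$, with $2^{\kappa}=h_k/h_K$, and with perfect squares under the root.

For $d=2$, Fact~\ref{fact:grid} gives $w_1=X-Y\in h_k\mathbb Z$, and $w_1=O(h_k)$. Before any breakdown, $s_1=\sqrt{w_1/2}\,(1+O(u))$. The steps have the required form with $H=\tau\sqrt{h_K/2}$ and $\kappa=\lfloor\frac12\log_2(h_k/h_K)\rfloor$.

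In both cases $H=\Theta(u^{\vartheta/d})$ and $H\le\tau\nu^K$. The allowed targets form an interval of length $\sqrt2\,z_1\nu^K\ge H/2$. Choose $T$ in it by Lemma~\ref{lem:coarse}. On the line of Step~3 we have $f_o(x)\ge\sqrt2\,\mu|x_1-T|$, which proves the bound for $k\ge K$.
\end{proof}

In Theorem~\ref{th:lower} the quantities $r$, $R$ and $V$ do not depend on $u$. Together with Theorem~\ref{th:upper}, it gives, for fixed $n$ and fixed admissible coefficients,
\begin{equation}\label{eq:main}
\delta^*_{\rm factored}(u)=\Theta(u^\vartheta),\qquad
\frac{u^{\vartheta/2}}{\ln^{O(1)}(1/u)}\le\delta^*_{\rm unfactored}(u)\le O(u^{\vartheta/2}).
\end{equation}

\section{Choosing the Coefficients}\label{sec:coef}

\subsection{Widening}

Widening the classical update by $\lambda\ge1$ replaces $(\tau,a,b)$ with $(\tau,\lambda a,\lambda b)$. These coefficients are still covering, and their volume ratio is $\lambda^n\gamma_n$.

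\begin{property}[Effect of Widening]\label{prop:wide}
Put $\lambda_*=\gamma_n^{-1/n}$. For $1\le\lambda<\lambda_*$, the exponent is
\[
\vartheta=\vartheta_n-\frac{2(n-1)\ln\lambda}{\ln\big((n+1)/(n-1)\big)},
\]
which decreases from $\vartheta_n$ toward $1/n$. For $\lambda\ge\lambda_*$, there are a cube $X_f\subset\Ball(0,1)$ and a choice of violated constraints for which no center is ever feasible, even in exact arithmetic.
\end{property}
\begin{proof}
The formula is Eq.~\eqref{eq:theta}. That equation gives $1/n$ when $\gamma=1$, since then $a/b=a^n$.

For $\lambda\ge\lambda_*$, apply Lemma~\ref{lem:orbit} with $m=n$ and $\xi_i=x_i$. Then $q\ge1$ and $\norm z<q/(1+q)<1$. Choose $r<z_1$ so small that the cube $\{x:|x_i+z_i|\le r\text{ for all }i\}$ lies in the unit ball. Every center of the orbit has $|x_i+z_i|\ge z_i>r$ for all $i$. Each prescribed cut is thus the normal of a violated constraint.
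\end{proof}

This corrects Lemma~3 of~\cite{CFG}, which asserts convergence for $\lambda<\exp(1/(n(n+1)))$. Its proof scales the volume by $\lambda^{n/2}$, whereas the factor is $\lambda^n$. By Eq.~\eqref{eq:gamma}, $\lambda_*$ lies inside the asserted range. At $\lambda=\lambda_*$ all semi-axes of the orbit stay below $2$, so the corrective step of~\cite{CFG} is never triggered.

\subsection{Shorter Steps}

Any exponent below one can be reached by changing only the three constants in the code. The next property gives the exact cost in volume reduction.

\begin{property}[Speed and Accuracy]
Let $1/n<\vartheta<1$, and let $\Lambda>0$ solve $(\ln\cosh\Lambda)/\Lambda=(1-\vartheta)/(n-1)$. Among admissible coefficients with exponent $\vartheta$, the largest value of $\ln(1/\gamma)$ is $\Lambda(n\vartheta-1)/(n-1)$. It is attained by
\[
a=\cosh\Lambda,\qquad b=\exp(-\Lambda)\cosh\Lambda,\qquad\tau=1-b .
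\]
For fixed $\vartheta$ and $n\to\infty$, its ratio to $\ln(1/\gamma_n)$ tends to $4\vartheta(1-\vartheta)$.
\end{property}
\begin{proof}
Take admissible coefficients with exponent $\vartheta$, and put $\Lambda'=\ln(a/b)$. Equation~\eqref{eq:theta} gives
\[
\frac{\ln a}{\Lambda'}=\frac{1-\vartheta}{n-1},\qquad\ln\frac1\gamma=\Lambda'-n\ln a=\Lambda'\,\frac{n\vartheta-1}{n-1}.
\]
The covering conditions give $1\le b+\tau\le b(1+\sqrt{1-a^{-2}})$. This means $a/b\le a+\sqrt{a^2-1}$, that is, $\cosh\Lambda'\le a$. The function $(\ln\cosh x)/x$ increases from $0$ to $1$, so $\Lambda'\le\Lambda$. The displayed coefficients have $\tau/b=\tanh\Lambda$, so they are covering and give equality. Finally, $\Lambda\sim2(1-\vartheta)/n$ and $\ln(1/\gamma_n)\sim1/(2n)$.
\end{proof}

For example, in large dimension the factored program delivers $90\%$ of the digits if the iteration bound is allowed to grow by a factor of about $2.8$.

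\section{Bounding the Axes}\label{sec:corr}

The loss of digits in Eq.~\eqref{eq:main} comes from the long axes. Following the idea of~\cite{CFG,LV}, we now shorten them by using the inclusion $X_f\subset\Ball(0,R)$. The step below is a standard shallow cut~\cite[Sec.~3.3]{GLS} along a coordinate. It reuses the code~\eqref{eq:F} and needs no singular vector.

At each iteration, the \emph{corrected program} computes the squared row norms of $B$ in floating point. Let row $i$ give the largest value. If this value is at most $\fl(9n^2R^2)$, the program calls the oracle and makes an \emph{ordinary} step~\eqref{eq:F} with the classical coefficients. Otherwise it takes for $e$ the $i$th basis vector, signed so that $e^Tc\ge0$. It then makes a \emph{corrective} step~\eqref{eq:F} with
\begin{equation}\label{eq:shallow}
\tau=\frac1{2(n+1)},\qquad b=1-\tau,\qquad a^2=\frac{4n^2-1}{4n^2-4}.
\end{equation}

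\begin{theorem}[Corrected Method]\label{th:corr}
Suppose that $\delta\ge6400\,n^{9/2}u\ln(2/\delta)$. Then the corrected program calls the oracle at an $\epsilon$-solution after fewer than $8n(n+1)\ln(2/\delta)$ steps, of which fewer than $2n^2\ln(2/\delta)$ are ordinary. Conversely, if $\delta<u/4$, some problem with this value of $\delta$ has no $\epsilon$-solution in $\mathbb F^n$.
\end{theorem}
\begin{proof}
The hypothesis gives $n^3u\le10^{-4}$. Consider a corrective step, and let $\tilde B$ and $\tilde p$ be as in the proof of Lemma~\ref{lem:F}. The computed squared row norms differ from those of $\tilde B$ by factors $\rel{3n+2}$. Hence $w=\norm{\tilde B^Te}$ satisfies
\[
w\ge2nR,\qquad w^2\ge0.99\norm{\tilde B}_F^2/n .
\]
The exact update of $\Ell(\tilde B,c)$ then has three properties.

First, it keeps every point $x$ of $\Ell(\tilde B,c)\cap\Ball(0,R)$. Such a point has
\[
\theta=e^T(c-x)/w\ge-R/w\ge-1/(2n),
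\]
and the coefficients~\eqref{eq:shallow} give equality in Eq.~\eqref{eq:cover} at $\theta=-1/(2n)$ and at $\theta=1$.

Second, the logarithm of its volume ratio is at most
\[
\frac{n-1}2\cdot\frac3{4(n^2-1)}-\frac1{2(n+1)}=-\frac1{8(n+1)} .
\]
The proof of Lemma~\ref{lem:erosion} thus applies to corrective steps, with this ratio in place of $\gamma$.

Third, it reduces the Frobenius norm. We have
\[
\norm{\tilde B^+}_F^2=a^2\norm{\tilde B}_F^2-(a^2-b^2)\norm{\tilde B\tilde p}^2,\qquad
1-\frac{b^2}{a^2}=\frac{2n}{(n+1)(2n-1)},
\]
and $\norm{\tilde B\tilde p}\ge e^T\tilde B\tilde p=w$. Therefore
\[
\frac{\norm{\tilde B^+}_F^2}{\norm{\tilde B}_F^2}\le\frac{1-1.98/((n+1)(2n-1))}{1-3/(4n^2-1)}\le1-\frac{0.075}{n^2}\le\Big(1-\frac1{27n^2}\Big)^2 .
\]

We now repeat the induction of Theorem~\ref{th:upper} with two changes in Eq.~\eqref{eq:inv}. The power $\gamma^k$ becomes the product of the volume ratios, and the last invariant becomes $\norm{B_k}_F\le4n^{3/2}R$. After $k_o$ ordinary and $k_c$ corrective steps, the determinant bound gives
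\[
\frac{k_o}{2n}+\frac{k_c}{8(n+1)}<n\ln(2/\delta).
\]
This yields both stated counts, and also $k+1\le12.4\,n^2\ln(2/\delta)$. For $j\le k$ we have
\[
\eta_j\le32nu\norm{B_j}_F+uR\le129\,n^{5/2}uR .
\]
Hence $\sum_{j\le k}\eta_j\le1600\,n^{9/2}uR\ln(2/\delta)\le\rho/4$, and the first three invariants persist.

It remains to check the last one. An ordinary step starts with $\norm{B_k}_F\le3.1n^{3/2}R$, so
\[
\norm{B_{k+1}}_F\le\tfrac2{\sqrt3}\big(3.1n^{3/2}R+R/4\big)\le4n^{3/2}R .
\]
A corrective step starts with $\norm{B_k}_F\ge R$, so
\[
\norm{B_{k+1}}_F\le\big(1-1/(27n^2)+33nu\big)\norm{B_k}_F\le\norm{B_k}_F .
\]

For the converse, minimize $|x_1-(1+u)/2|$ over the unit ball, with $r=R=1$ and $V=2$. Every point of $\mathbb F^n$ has cost at least $u/2$, while $\epsilon=2\delta<u/2$.
\end{proof}

\section{Example: The Helicopter Data}\label{sec:example}

The helicopter controller of~\cite{CFG} is specified with $r=8.06$, $R=322$, $V=162$ and $\epsilon=0.25$, so $\delta\approx3.86\times10^{-5}$. Its exact-arithmetic count of $5528$ iterations corresponds to $n=16$. We take these data as given. For double precision, that article widens by $\lambda\approx1.000695$ and raises the count to $6817$.

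With $u=2^{-53}$ and $S\le545$, the right side of Eq.~\eqref{eq:condF} is below $2\times10^{-5}$. In the model of Section~\ref{sec:prelim}, Theorem~\ref{th:upper} thus guarantees an $\epsilon$-solution within $5557$ updates of the factored program, with no widening and no correction. Theorem~\ref{th:corr} extends the guarantee for the corrected program down to $\delta=2.6\times10^{-6}$. By Property~\ref{prop:wide}, the widening factor above, used without correction, would lower the exponent from $0.531$ to $0.364$.

\section{Conclusion}\label{sec:concl}

This article determined the accuracy exponent of the floating-point ellipsoid method with constant coefficients. It is $\vartheta$ for the factored program and $\vartheta/2$ for the unfactored one, with $\vartheta$ given by Eq.~\eqref{eq:theta}. Convergence does not require widening. Bounding the axes raises the factored exponent to one, which is the largest possible value.

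The results have several limits. They assume an exact oracle and no overflow or underflow. The lower bounds concern the evaluation order in Eqs.~\eqref{eq:F} and~\eqref{eq:U}, and their constants, which depend on $n$, were not estimated. The unfactored bounds still differ by a power of a logarithm. Finally, the proofs have not been machine checked. The loop invariant~\eqref{eq:inv} is a natural candidate for code annotations of the kind developed in~\cite{CFG}.

\begin{thebibliography}{99}
\bibitem{YN} Yudin, D.~B., and Nemirovski, A.~S., ``Informational Complexity and Effective Methods for the Solution of Convex Extremal Problems,'' \emph{Ekonomika i Matematicheskie Metody}, Vol.~12, 1976.
\bibitem{Shor} Shor, N.~Z., ``Cut-Off Method with Space Extension in Convex Programming Problems,'' \emph{Cybernetics}, Vol.~13, 1977.
\bibitem{Kh} Khachiyan, L.~G., ``Polynomial Algorithms in Linear Programming,'' \emph{USSR Computational Mathematics and Mathematical Physics}, Vol.~20, 1980.
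\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., and Schrijver, A., \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{CFG} Cohen, R., Feron, E., and Garoche, P.-L., ``Verification and Validation of Convex Optimization Algorithms for Model Predictive Control,'' arXiv:2005.12588, 2020.
\bibitem{LV} Lee, J.~C.~H., and Valiant, P., ``Optimizing Star-Convex Functions,'' arXiv:1511.04466, 2015.
\bibitem{BZJ} Blanchard, M., Zhang, J., and Jaillet, P., ``Memory-Constrained Algorithms for Convex Optimization via Recursive Cutting-Planes,'' arXiv:2306.10096, 2023.
\bibitem{BGT} Bland, R.~G., Goldfarb, D., and Todd, M.~J., ``The Ellipsoid Method: A Survey,'' \emph{Operations Research}, Vol.~29, 1981.
\bibitem{GT} Goldfarb, D., and Todd, M.~J., ``Modifications and Implementation of the Ellipsoid Algorithm for Linear Programming,'' \emph{Mathematical Programming}, Vol.~23, 1982.
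\bibitem{Halfin} Halfin, S., ``The Sphere Method and the Robustness of the Ellipsoid Algorithm,'' \emph{Mathematical Programming}, Vol.~26, 1983.
\bibitem{Higham} Higham, N.~J., \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.
\end{thebibliography}

\end{document}
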